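# Folding with Few Mirrors: The Cost of Shared and Low Precision Weights in Radial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a folding network can approximate the norm on $\mathbb R^d$ when all of its layers share a fixed finite set of algebraic mirrors. For every such set, either the error stays bounded away from zero, or the best error at depth $N$ is $\exp\big(-\Theta(N^{(d-2)/(d-1)}(\log N)^{1/(d-1)})\big)$. We use the same methods to find the weight precision needed to reach error $\delta$ at the optimal depth $O(\log(1/\delta))$. It is $\Theta\big((\log(1/\delta))^{1/(d-1)}\big)$ bits.

## 1 Introduction

Folding is one of the clearest ways in which a network can make use of depth. McCane and Szymanski (2017) approximate a radially symmetric function by folding space until every input lies near one ray, reading the norm from a coordinate, and applying a function of one variable. In fixed dimension, error $\delta$ in the norm costs only $O(L)$ folds, where $L=\log(1/\delta)$. This count hides two other costs:

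1. the number of distinct mirrors grows with the depth, so weights can be shared between coordinates but not along a fold sequence; and
2. the last mirrors are exponentially close together, so their weights need on the order of $L$ bits.

Are these costs a feature of the construction or of folding itself? In the plane they cannot be avoided without giving up the optimal depth. In higher dimensions rotations do not commute, and a few mirrors can produce exponentially many new ones by reflecting each other. One might therefore hope that a fixed set of mirrors would do.

We show that it does not, and we find the exact order of both costs.

| Dimension | Depth needed with fixed mirrors | Bits needed at depth $O(L)$ |
|---|---|---|
| $2$ | $e^{\Theta(L)}$ | $\Theta(L)$ |
| $3$ | $\Theta(L^2/\log L)$ | $\Theta(L^{1/2})$ |
| $d\ge3$ | $\Theta\big(L\,(L/\log L)^{1/(d-2)}\big)$ | $\Theta(L^{1/(d-1)})$ |

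The middle column holds for every finite set of algebraic mirrors that can approximate the norm at all.

## 2 Related Work

Montúfar et al. (2014) use folding to show that the number of linear regions of a network can grow exponentially with depth. The norm construction of McCane and Szymanski (2017) has the same geometry as the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001). Kocuk (2019) gives a rational version of the latter with coefficients of size $O(1/\delta)$, that is, with $O(L)$ bits. We show that for folding networks of depth $O(L)$ this is the right order only in the plane.

Burchard, Chambers and Dranovski (2015) study folds drawn from a fixed set, and theirs is the closest setting to ours. They characterise the sets that give each point a dense trajectory on the sphere, but they obtain no rates. For words in a fixed set of rotations, the spectral gap theorem of Bourgain and Gamburd (2012) gives accuracy $\delta$ at length $O(L)$, by the argument of Harrow, Recht and Chuang (2002). Thus a single point can be moved into place quickly. Computing the norm requires one sequence of folds to move every point into place, and this turns out to be polynomially slower.

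On the negative side, Buzzi (2001) proves that piecewise isometries have zero topological entropy. His method rules out exponentially many linear regions. Our lower bounds make that type of argument quantitative. They use the separation of algebraic words, as in Gamburd, Jakobson and Sarnak (1999), together with a uniform count of planar rotations. Our matching upper bounds come from a recursive construction that folds about two nearby poles in turn. To our knowledge neither this construction nor the resulting rates have appeared before.

Section 3 treats fixed mirrors and Section 4 treats precision.

## 3 Theory

### 3.1 Context and Notation

Let $d\ge2$. Write $S$ for the unit sphere in $\mathbb R^d$, $\angle(x,y)$ for angular distance, and $B(x,r)\subset S$ for the closed cap of angular radius $r$. On $O(d)$ we use the bi-invariant distance $\max_{x\in S}\angle(gx,hx)$.

A *mirror* is a hyperplane $u^\perp$, and $s_u$ is the reflection in it. With $\|u\|=1$ and $\sigma(z)=\max(0,z)$, the map
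$$x\mapsto x+2\sigma(-\langle u,x\rangle)\,u$$
is a *fold*. Each mirror has two folds, given by $\pm u$, and we allow both. Folds preserve norms and do not increase distances. A *network* of depth $N$ is a composition $F$ of at most $N$ folds. It estimates $\|x\|$ by the first coordinate of $F(x)$, so its error on the unit ball is
$$\operatorname{err}(F)=\max_{x\in S}\big(1-\langle e_1,F(x)\rangle\big).$$
If $F(S)\subset B(e_1,r)$ then $\operatorname{err}(F)\le r^2/2$.

Let $\mathcal M$ be a finite nonempty set of mirrors, and let $\Gamma$ be the group generated by their reflections. We call $\mathcal M$ *dense* if $\Gamma$ is dense in $O(d)$, and *algebraic* if its mirrors have normals with algebraic coordinates. Any mirrors stored in floating point are algebraic. An example with both properties is the set $\mathcal M_0$ of $d$ mirrors with normals
$$e_1,\quad e_1+2e_2,\quad e_2+2e_3,\quad\dots,\quad e_{d-1}+2e_d$$
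(see Appendix A). Implied constants may depend on $d$ and $\mathcal M$.

A *word* $w$ is a sequence of reflections, which we also identify with its product. To *steer* a point $x$ along $w$, replace each reflection by a fold that reflects the current image of $x$. The resulting network maps $B(x,r)$ into $B(wx,r)$. It equals $w$ on $B(x,r)$ if each mirror is at angle at least $r$ from the current image of $x$.

The geometric arguments are given in the main text, and the remaining proofs are in the appendices.

### 3.2 Linear Regions

To count regions we need a slightly larger class of maps. A *circuit* is a sequence of gates, each of which is the identity, or a reflection or fold in a mirror of $\mathcal M$. A *branch* is an orthogonal map obtained by replacing each fold with either the identity or its reflection. Let $P(F)$ be the least number of branches needed so that each $x$ satisfies $F(x)=gx$ for one of them. This is the number of linear regions of $F$.

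**Lemma 1** (Accuracy needs regions). *Let $0<\delta\le1/2$ and $z\in\mathbb R^d$. If $|\langle z,F(x)\rangle-1|\le\delta$ on some great circle, then $P(F)\ge1/(2\sqrt\delta)$.*

*Proof.* On the circle each branch gives a function $a\cos(\theta-\theta_0)$. It lies within $\delta$ of $1$ on at most two arcs, and on these its second derivative is at most $-1/2$. On such an arc of length $h$, the midpoint value exceeds the mean of the endpoint values by at least $h^2/16$, so $h^2\le32\delta$. Each branch therefore covers length at most $12\sqrt\delta$ out of $2\pi$. ∎

Call a subspace $V$ an *axis* of a circuit if the mirror of every fold contains the image of $V$ under the preceding gates. Every circuit has the axis $\{0\}$, and a subspace of an axis is an axis. All branches of any initial segment agree on an axis, and
$$F(tx+v)=tF(x)+F(v)\qquad(t\ge0,\ v\in V).$$
So branches that describe $F$ on $S\cap V^\perp$ describe it everywhere.

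Let $Q_k(N)$ be the largest value of $\log P(F)$ over circuits with at most $N$ gates and an axis of codimension at most $k$. Then $Q_1(N)\le\log2$, and $Q_d(N)$ bounds all networks of depth $N$.

Let $U_\ell$ be the set of images of unit normals of $\mathcal M$ under words of length at most $\ell$. Let $\tau(\ell)\in(0,1]$ be the least nonzero value of $\|v_1\wedge\dots\wedge v_k\|$ with $v_i\in U_\ell$ and $1\le k\le d$.

**Lemma 2** (Nearby creases share an axis). *For $2\le k\le d$ and $\ell\ge1$,*
$$Q_k(N)\le d\log\frac{6d}{\tau(\ell)}+\Big\lceil\frac N\ell\Big\rceil Q_{k-1}(\ell).$$

*Proof.* Let $F$ have an axis $V$ of codimension $k$, and put $r=\tau(\ell)/(2d)$. Cover $S\cap V^\perp$ by at most $(3/r)^d$ Euclidean balls of radius $r$ centred on it. Split $F$ into at most $\lceil N/\ell\rceil$ blocks of at most $\ell$ gates.

Fix a ball, with centre $x$, and a block $G$. Let $x'$ and $V'$ be the images of $x$ and $V$ under the earlier blocks. Then $V'$ is an axis of $G$, and $x'$ is a unit vector orthogonal to it. The earlier blocks map our ball into the ball $D$ of radius $r$ about $x'$.

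Follow $x'$ through $G$. Whenever the mirror of a fold is farther than $r$ from the current image of $x'$, replace that fold by the linear map through which it acts there. The new circuit $G'$ equals $G$ on $D$.

For each remaining fold, with unit normal $u$, put $v=g^{-1}u$, where $g$ is a branch followed by $x'$ through the preceding gates of $G'$. Then
$$v\in U_\ell,\qquad v\perp V',\qquad|\langle v,x'\rangle|\le r.$$
Let $W$ be the span of these vectors. If $\dim W=k$, then $W=V'^\perp$ and $x'=\sum_{i=1}^ka_iv_i$ for $k$ independent ones among them. Cramer's rule gives $|a_i|\le1/\tau(\ell)$, so
$$1=\sum_ia_i\langle v_i,x'\rangle\le kr/\tau(\ell)\le1/2,$$
which is impossible. Hence $\dim W\le k-1$.

The subspace $W^\perp$ is an axis of $G'$. Indeed, suppose the axis condition holds before a given fold. Then the preceding gates act on $W^\perp$ as $g$ does, and $u=gv$ is orthogonal to $gW^\perp$.

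So at most $\exp Q_{k-1}(\ell)$ branches describe $G$ on $D$. Multiply over the blocks and sum over the balls. ∎

Two arithmetic facts feed this recursion. They are proved in Appendix B.

**Lemma 3** (Algebraic mirrors). *If $\mathcal M$ is algebraic, then $\log(1/\tau(\ell))=O(\ell)$ and $Q_2(N)=O(\log N)$.*

### 3.3 Weight-Sharing Folding Networks

For $k\ge2$ put
$$\Phi_k(N)=N\Big(\frac{\log N}N\Big)^{1/(k-1)}.$$
Thus $\Phi_2(N)=\log N$ and $\Phi_3(N)=\sqrt{N\log N}$. The aim of this section is the following theorem.

**Theorem 1.** *Let $\mathcal M$ be a finite algebraic set of mirrors in $\mathbb R^d$, and let $E(N)$ be the least error of a network of depth $N$ over $\mathcal M$. If $\mathcal M$ is not dense, then $\inf_NE(N)>0$. If $\mathcal M$ is dense, then*
$$E(N)=\exp\big(-\Theta(\Phi_d(N))\big)\qquad(N\to\infty).$$

The obvious strategy is to steer a cap of radius $e^{-t}$ onto a mirror and fold it in half. Each trip costs about $t$ layers, which suggests a total depth of order $L^2$. We do better by steering the cap to a point where many mirrors meet, and running a whole network of one dimension less while it is there. Four lemmas make this work.

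**Lemma 4** (Coarse collapse). *If $\mathcal M$ is dense, then for each $r>0$ some network over $\mathcal M$ maps $S$ into a cap of radius $r$.*

*Proof.* Fix $x,y\in S$. In the closure of the set of pairs $(F(x),F(y))$, let $Z$ be the set of pairs at least distance from each other. Suppose this distance is positive.

No mirror of $\mathcal M$ strictly separates a pair in $Z$, since folding would then bring it closer. So each reflection acts on each such pair as one of its two folds does. It follows that the closed set $Z$ is invariant under $\Gamma$, and hence under $O(d)$. But $O(d)$ can move two distinct unit vectors to opposite sides of a given mirror, a contradiction.

Any two points can therefore be brought arbitrarily close. Take a finite $r/2$-net of $S$, and bring the images of its points, one after another, within $r/2$ of the image of the first. ∎

The next lemma is the main step. Folding about a pole turns a cap into a thin needle. We lay the needle along a circle of latitude about a second pole, and fold again to remove its length.

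Let $d\ge3$, let $p,a,a'$ be orthonormal, and let $0<r\le\rho\le1$ with $r\le1/4$. Put
$$R=r/\sqrt\rho,\qquad\gamma(\theta)=p\cos\theta+a\sin\theta,\qquad q=p\cos R+a'\sin R,\qquad I=\gamma([0,2r]).$$
Note that $R\le\sqrt r$.

**Lemma 5** (Two poles). *Let $A$ be a network whose mirrors all contain $p$, and which maps $S\cap p^\perp$ into $B(a,\rho)$. Let $T$ be a network such that*
$$|\angle(T(y),p)-\angle(y,q)|\le r^2\qquad\text{for all }y\in I.\tag{1}$$
*Then $A\circ T\circ A$ maps $B(p,2r)$ into $B(\gamma(R),11r\sqrt\rho)$. Both copies of $A$ receive their inputs in $B(p,6\sqrt r)$.*

*Proof.* The map $A$ acts only on the component orthogonal to $p$. So for $x\in S$ at angle $\theta$ from $p$,
$$\angle(A(x),\gamma(\theta))\le\rho\sin\theta\le\rho\theta.\tag{2}$$
Let $x\in B(p,2r)$. By (2), $A(x)$ is within $2r\rho$ of a point $y=\gamma(\theta)$ of $I$. We have $\cos\angle(y,q)=\cos\theta\cos R$, and the exponential map of the sphere at $p$ is 1-Lipschitz. Hence
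$$R\le\angle(y,q)\le\sqrt{R^2+\theta^2}\le R+2r^2/R=R+2r\sqrt\rho.$$
The angle $\theta'=\angle(T(A(x)),p)$ therefore satisfies
$$|\theta'-R|\le2r\rho+r^2+2r\sqrt\rho\le5r\sqrt\rho,$$
and in particular $\theta'\le6R$. By (2) again, the output is within $6R\rho+5r\sqrt\rho=11r\sqrt\rho$ of $\gamma(R)$. ∎

We must build $A$ and $T$ from $\mathcal M$ alone. The next two lemmas do this, and are proved in Appendix C.

**Lemma 6** (A pole exists). *Let $d\ge3$ and let $\mathcal M$ be dense and algebraic. There are an algebraic point $p\in S$, a radius $r_1>0$, and a finite algebraic set $\mathcal M'$ of mirrors through $p$ with the following properties. The reflections in $\mathcal M'$ generate a dense subgroup of $O(p^\perp)$, and every fold in $\mathcal M'$ agrees on $B(p,r_1)$ with a network over $\mathcal M$.*

The danger in building $T$ is that a mirror may crease the needle in transit. Call a word *$r$-safe* for $p$ if, at each step, the current image of $p$ either lies on the mirror being used or is at angle more than $2\sqrt r$ from it.

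**Lemma 7** (Safe words). *Let $d\ge3$, let $\mathcal M$ be dense and algebraic, and fix $p\in S$. For all small $r$, every $g\in O(d)$ is within $r^2$ of a product $\alpha^{-1}\beta$, where $\alpha$ and $\beta$ are words over $\mathcal M$ of length $O(\log(1/r))$ that are $r$-safe for $p$.*

We now prove the theorem.

*Proof of Theorem 1.* Suppose that $\inf E(N)=0$. Then the closure of $\Gamma$ can move every unit vector to $e_1$. It contains one reflection, so by conjugation it contains all reflections. By the Cartan–Dieudonné theorem it is $O(d)$. This proves the first claim, and from now on $\mathcal M$ is dense.

*Lower bound on the error.* We show that $Q_k(N)=O(\Phi_k(N))$ for $2\le k\le d$. Lemma 3 gives the case $k=2$. For $k\ge3$ take $\ell=\lceil\Phi_k(N)\rceil\le N$, so that
$$\frac{\log\ell}\ell\le\Big(\frac{\log N}N\Big)^{(k-2)/(k-1)}.$$
Lemmas 2 and 3 and induction give
$$Q_k(N)=O\Big(\ell+N\Big(\frac{\log\ell}\ell\Big)^{1/(k-2)}\Big)=O(\Phi_k(N)).$$
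By Lemma 1, $E(N)\ge\exp(-O(\Phi_d(N)))$.

*Upper bound on the error.* We prove by induction on $d$ that, for some $c>0$ and all large $N$, a network of depth $N$ maps $S$ into $B(e_1,\exp(-c\Phi_d(N)))$. By Lemma 4 we may start from a cap of any fixed small radius.

Let $d=2$. By Lemma 9 in Appendix A, $\Gamma$ contains a rotation of infinite order. For small $r$, the pigeonhole principle gives a power of it, with exponent $O(1/r)$, that rotates by an angle at most $r$. By Baker's theorem this angle is at least $r^{O(1)}$. So any point can be steered to within $r$ of any other at depth $r^{-O(1)}$.

Steer the centre of a cap of radius $r$ to within $r/4$ of a mirror, and fold. The image lies in a cap of radius $5r/8$. Repeating, and finally steering to $e_1$, we reach radius $r$ at total depth $r^{-O(1)}$. This is the claim for $d=2$.

Let $d\ge3$, and take $p$ and $\mathcal M'$ from Lemma 6. Suppose that the image of $S$ lies in a cap of radius $r=e^{-t}$, with $t$ large. We describe one *round*.

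First steer the cap into $B(p,2r)$. By Lemma 7 this takes depth $O(t)$.

Next apply the induction hypothesis to $\mathcal M'$, in an algebraic orthonormal basis of $p^\perp$. It gives a network $A$ of depth at most $t$ as in Lemma 5, with $\rho=\exp(-c\Phi_{d-1}(t))$. We may take $c\le1$, so that $\rho\ge r$. Folds in $\mathcal M'$ preserve $B(p,r_1)$, so on this cap $A$ is a network over $\mathcal M$ of depth $O(t)$.

To build $T$, choose $g\in O(d)$ with $gq=p$, and approximate it by $w=\alpha^{-1}\beta$ as in Lemma 7. There are two stages.

* At each step of $\beta$, the mirror either passes through an endpoint of the current image of $I$ or misses that arc. In both cases the arc lies in a closed half-space, and one of the two folds reflects all of it. These folds act on $I$ as $\beta$.
* Now steer $\alpha p$ backwards along $\alpha$ to $p$. Each mirror either contains the steered point or is at angle more than $2\sqrt r$ from it. In both cases the fold preserves distances to the steered point, for all points within $2\sqrt r$ of it.

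For $y\in I$, the angle $\angle(\beta y,\alpha p)=\angle(wy,p)$ is within $r^2$ of $\angle(y,q)$. It is therefore at most $\sqrt r+2r+r^2\le2\sqrt r$, and the second stage preserves it. So $T$ satisfies (1), and it has depth $O(t)$.

For large $t$ we have $6\sqrt r\le r_1$ and $11\sqrt\rho\le\rho^{1/4}$. By Lemma 5, a round has depth $O(t)$ and increases $t$ by $c\Phi_{d-1}(t)/4$. Doubling $t$ thus costs depth $O(\Psi(t))$, where
$$\Psi(t)=\frac{t^2}{\Phi_{d-1}(t)}=t\Big(\frac t{\log t}\Big)^{1/(d-2)}.$$
Since $\Psi(2t)\ge2\Psi(t)$, the total depth needed to reach radius $e^{-t}$ and then steer to $e_1$ is $O(\Psi(t))$. This is at most $N$ when $t$ is a small constant multiple of $\Phi_d(N)$. ∎

The bound on $Q_d$ and Lemma 1 also settle the number of regions.

**Corollary 1** (Regions under weight sharing). *If $\mathcal M$ is dense and algebraic, the largest number of linear regions of a network of depth $N$ over $\mathcal M$ is $\exp(\Theta(\Phi_d(N)))$.*

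## 4 Low Precision Folding Networks

We now let the mirrors vary from layer to layer, but limit their precision. A mirror is *$b$-bit*, for $b\ge1$, if it has an integer normal with entries at most $2^b$ in absolute value. In this section constants depend only on $d$.

**Theorem 2.** *Let $\delta$ be small and $L=\log(1/\delta)$. Every network in $\mathbb R^d$ with depth $N$, $b$-bit mirrors and error at most $\delta$ satisfies*
$$N=\Omega(L)\qquad\text{and}\qquad bN=\Omega(L^{d/(d-1)}).$$
*Both bounds are attained at once, by a network with $N=O(L)$ and $b=O(L^{1/(d-1)})$.*

The construction uses the same rounds as before. The extra precision is spent on faster travel: a word of length $b$ is a single rational orthogonal matrix, and the Cartan–Dieudonné theorem rewrites it with at most $d$ reflections. The details are in Appendix C.

**Lemma 8** (Fast steering). *There is $r_0>0$ with the following property. For all integers $b\ge1$ and all $0<r\le r_0$, $x\in S$ and $g\in O(d)$, some network of depth $O(1+\log(1/r)/b)$ with $O(b)$-bit mirrors agrees on $B(x,r_0)$ with an orthogonal map within $r^2$ of $g$.*

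*Proof of Theorem 2. Lower bounds.* Since $P(F)\le2^N$, Lemma 1 gives $N=\Omega(L)$.

Let $\mathcal M$ be the set of all $b$-bit mirrors. For an integer normal $u$, the integer matrix $\|u\|^2s_u$ multiplies lengths by $\|u\|^2\le d4^b$. So each vector in $U_\ell$ is parallel to an integer vector of length at most $(d4^b)^{\ell+1}$. A nonzero wedge of integer vectors has norm at least $1$, and hence $\log(1/\tau(\ell))=O(b\ell)$.

We claim that $Q_k(N)=O((bN)^{1-1/k})$. This holds for $k=1$. Let $k\ge2$. If $N\le b$, the claim follows from $Q_k(N)\le N$. Otherwise take $\ell=\lceil(bN)^{1-1/k}/b\rceil$; the number being rounded lies in $[1,N]$. Lemma 2 and induction give
$$Q_k(N)=O\big(b\ell+bN(b\ell)^{-1/(k-1)}\big)=O\big((bN)^{1-1/k}\big).$$
Taking $k=d$ and applying Lemma 1 gives $L=O((bN)^{1-1/d})$.

*Construction.* We show by induction on $d$ that, for large integers $b$, a network of depth $O(b^{d-1})$ with $O(b)$-bit mirrors maps $S$ into $B(e_1,\exp(-b^{d-1}))$. The theorem follows with $b=\lceil L^{1/(d-1)}\rceil$.

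For $d=2$, one fold confines the polar angle to $[0,\pi]$. Suppose it is confined to $[0,\theta]$ with $\theta>e^{-b}$. There is an $O(b)$-bit mirror at an angle in $[\theta/2,2\theta/3]$, and folding in it confines the polar angle to $[0,2\theta/3]$. So $O(b)$ folds suffice.

For $d\ge3$, take $p=e_d$ and $a=e_1$. Let $A$ be the network given by induction, acting on the first $d-1$ coordinates. Begin with a fixed network over $\mathcal M_0$ that maps $S$ into a cap of radius $\min(r_0/2,11^{-4})$.

Suppose the current radius is $r=e^{-t}$ with $t\le b^{d-1}+1$, and put $\rho=\max(r,\exp(-b^{d-2}))$. Lemma 8 moves the cap into $B(p,2r)$. Applied with $x=p$ and $gq=p$, it also gives a network $T$ satisfying (1). Both networks have depth $O(b^{d-2})$, as does $A$.

Since $\rho\le11^{-4}$, Lemma 5 shows that this round increases $t$ by $\frac14\min(t,b^{d-2})$. After $O(\log b)$ rounds we have $t\ge b^{d-2}$, and after $O(b)$ more we have $t\ge b^{d-1}+1$. One last use of Lemma 8 moves the cap to $e_1$. The total depth is $O(b^{d-1})$. ∎

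Lemma 1 needs only one great circle and allows any linear readout. So the exponents are set by the dimension in which the folding is done, and not by the dimension of the data.

**Corollary 2** (Spare coordinates). *Theorem 2 and the dense case of Theorem 1 are unchanged if the input is restricted to a subspace of dimension at least $2$ and the output may be any linear functional of $F(x)$.*

For example, padding a planar input with one zero reduces the precision needed at depth $O(L)$ from $\Theta(L)$ bits to $\Theta(\sqrt L)$.

## 5 Discussion

We have found the cost of sharing mirrors between layers, and the precision needed to keep the depth optimal. In both cases the upper and lower bounds rest on the same fact. Over a short run of layers, all the creases that meet a tiny cap pass through a common point. The network is then effectively of one dimension less, and it must spend depth travelling to reach another such point. McCane and Szymanski suggested that the Cartan–Dieudonné theorem should matter for folding networks. Here it identifies the mirror sets that work, and it converts precision into speed of travel.

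The results have limits. The lower bounds concern isometric layers without biases, and do not apply to general ReLU networks, which can magnify small differences. We have not tracked the dependence of the constants on $d$. The words of Lemma 7 come from a probabilistic argument, and we give no efficient way to find them.

Three questions remain open. We do not know whether Theorem 1 holds for almost every set of real mirrors. We do not know the rate when each mirror may be folded in only one direction, as Burchard, Chambers and Dranovski allow. Finally, we do not know how far below $b=L^{1/(d-1)}$ the bound $bN=\Omega(L^{d/(d-1)})$ stays sharp.

# Appendices

## A Some Preliminaries

We use three published results without proof.

**Northcott's theorem** (see Bombieri and Gubler, 2006). There are only finitely many algebraic numbers of bounded degree and bounded absolute logarithmic height.

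**Baker's theorem** (a special case of Baker and Wüstholz, 1993). Let $\lambda$ be algebraic, of modulus $1$, and not a root of unity. There is $C$ such that $|\lambda^k-1|\ge(k+1)^{-C}$ for all $k\ge1$.

**The spectral gap theorem** (Bourgain and Gamburd, 2012, Theorem 1). Suppose $g_1,\dots,g_k\in SU(2)$ have algebraic entries and generate a dense subgroup. There is $\kappa>0$ such that $\sum_i\|g_if-f\|^2\ge\kappa\|f\|^2$ for all $f\in L^2(SU(2))$ of mean zero. By the Peter–Weyl theorem, the same inequality then holds in every continuous unitary representation without nonzero invariant vectors.

For algebraic $\mathcal M$, let $K$ be a real number field containing the coordinates of its unit normals. Let $m$ be a positive integer such that $m$ times each of these coordinates is an algebraic integer.

A *virtual mirror* is a hyperplane $gH$ with $g\in\Gamma$ and $H\in\mathcal M$. For a subspace $W$, we let $O(W)$ act trivially on $W^\perp$. The induction in the next lemma follows Proposition 4.2 of Burchard, Chambers and Dranovski (2015).

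**Lemma 9** (A dense flag). *Let $u_1,\dots,u_d$ be a basis, with reflections $s_1,\dots,s_d$, and let $W_j=\operatorname{span}(u_1,\dots,u_j)$. Suppose that $s_1s_2$ has infinite order and that no $u_{j+1}$ is orthogonal to $W_j$. Then $s_1,\dots,s_j$ generate a dense subgroup of $O(W_j)$ for $2\le j\le d$. If $\mathcal M$ is dense and algebraic, such a basis can be chosen among the unit normals of virtual mirrors.*

*Proof.* The case $j=2$ is clear. In passing from $j$ to $j+1$, the closure of the group contains $O(W_j)$ and $O(s_{j+1}W_j)$, and $s_{j+1}W_j\ne W_j$. Its Lie algebra is therefore strictly larger than $\mathfrak{so}(W_j)$. The quotient $\mathfrak{so}(W_{j+1})/\mathfrak{so}(W_j)\cong W_j$ is irreducible under $O(W_j)$, so the Lie algebra is all of $\mathfrak{so}(W_{j+1})$. The closure contains a reflection, so it is $O(W_{j+1})$.

If $\mathcal M$ is dense, the unit normals of virtual mirrors are dense in $S$. Choose $u_1,u_2$ at a small nonzero angle $\theta$. The eigenvalue $e^{2i\theta}$ of $s_1s_2$ has degree at most $2$ over $K$. Only finitely many roots of unity have such a degree, so $s_1s_2$ has infinite order if $\theta$ is small enough. Then choose each $u_{j+1}$ outside $W_j\cup W_j^\perp$. ∎

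For $\mathcal M_0$, the rotation $s_1s_2$ has eigenvalues $(-3\pm4i)/5$, which are not algebraic integers. So it has infinite order, and $\mathcal M_0$ is dense.

## B Linear Regions

*Proof of Lemma 3.* Let $\Delta\ne0$ be the Gram determinant of at most $d$ vectors of $U_\ell$. Then $m^{2d(2\ell+1)}\Delta$ is a nonzero algebraic integer of $K$, and each of its conjugates has modulus at most $e^{O(\ell)}$. The product of the conjugates has modulus at least $1$. Hence $\Delta\ge e^{-O(\ell)}$, which is the first claim.

Now take a circuit with at most $N$ gates and an axis $V$ of codimension $2$. If $g_0$ and $g$ are branches with the same determinant, then $g_0^{-1}g$ lies in $SO(V^\perp)$ and is a word of length at most $2N$. It suffices to show that $\Gamma\cap SO(V^\perp)$ has $N^{O(1)}$ elements of this length, with constants independent of $V$.

The elements $h$ of this group have a common complex eigenvector $z$ whose eigenvalue $\lambda(h)$ determines $h$. If all the eigenvalues are $\pm1$, we are done. Otherwise some $\lambda(h_0)$ is not real. It is a simple eigenvalue of $h_0$, and
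$$\lambda(h_0)+\lambda(h_0)^{-1}=\operatorname{tr}h_0-(d-2)\in K.$$
So $K'=K(\lambda(h_0))$ has degree $2$ over $K$, and $z$ can be scaled to have coordinates in $K'$. Every $\lambda(h)$ then lies in $K'$.

Normalise the absolute values of $K'$ to extend the usual ones on $\mathbb Q$. Let $\Sigma$ be the set of places that are archimedean or divide $m$. Its size is bounded in terms of $[K:\mathbb Q]$ and $m$. The entries of the generating reflections have absolute value at most $1$ outside $\Sigma$, and at most a constant depending on $\mathcal M$ inside $\Sigma$.

Apply these bounds to $hz=\lambda(h)z$ and to the same equation for $h^{-1}$. For a word $h$ of length at most $2N$ we obtain
$$|\lambda(h)|_v=1\quad(v\notin\Sigma),\qquad\big|\log|\lambda(h)|_v\big|=O(N)\quad(v\in\Sigma).$$
The vectors $(\log|\lambda(h)|_v)_{v\in\Sigma}$ therefore lie in $N^{O(1)}$ unit cubes. If $h$ and $h'$ fall in the same cube, then $\lambda(h)/\lambda(h')$ has degree at most $2[K:\mathbb Q]$ and height at most $|\Sigma|$. By Northcott's theorem each cube holds a bounded number of elements, and the bound does not depend on $V$. ∎

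## C Folding and Steering

*Proof of Lemma 6.* Choose a basis as in Lemma 9, and let $p$ be a unit normal to $W_{d-1}$. It is algebraic.

Call a word *clear* if none of its mirrors contains the current image of $p$. Call a virtual mirror *accessible* if it has the form $w^{-1}H$, with $w$ clear, $H\in\mathcal M$ and $wp\in H$. Steer $p$ along such a word $w$, fold in $H$, and steer back. On a small cap about $p$, this realises either chosen fold in $w^{-1}H$.

Let $\Gamma'$ be generated by the reflections in accessible mirrors. We claim that it contains the reflection in every virtual mirror $w^{-1}H$ through $p$. The argument is the usual one for reflection subgroups (compare Dyer, 1990), and goes by induction on the length of $w$.

If $w$ is clear there is nothing to prove. Otherwise write $w=w_2sw_1$, where $w_1$ is clear and the mirror of $s$ contains $w_1p$. Then $s'=w_1^{-1}sw_1$ lies in $\Gamma'$ and fixes $p$, and $w=w_2w_1s'$. The mirror $(w_2w_1)^{-1}H=s'w^{-1}H$ contains $p$ and is given by a shorter word, so its reflection lies in $\Gamma'$. Conjugating by $s'$ proves the claim.

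In particular $s_1,\dots,s_{d-1}\in\Gamma'$. Let $\mathcal M'$ be a finite set of accessible mirrors whose reflections generate a group containing them. Lemma 9 gives density in $O(p^\perp)$, and finiteness gives a common radius $r_1$. ∎

*Proof of Lemma 7.* There are three steps.

*A spectral gap on $O(d)$.* We transfer the gap from $SO(3)$ by bounded generation, as in Shalom (1999). Let $O(d)$ act on $L^2(O(d))$ by left translation. Put $\epsilon(f)=\max_s\|sf-f\|$, where $s$ ranges over the reflections of $\mathcal M$. The function $g\mapsto\|gf-f\|$ is subadditive.

By Lemma 9, the products $s_is_j$ with $i,j\le3$ generate a dense subgroup of $SO(W_3)$. They have algebraic entries in an algebraic orthonormal basis of $W_3$. Their lifts to $SU(2)$ are algebraic and generate a dense subgroup. By the spectral gap theorem, $f$ is within $O(\epsilon(f))$ of its projection onto the $SO(W_3)$-invariant vectors. Hence $\|hf-f\|=O(\epsilon(f))$ uniformly for $h\in SO(W_3)$.

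Since $\Gamma$ is dense, the Lie algebras of finitely many $\Gamma$-conjugates of $SO(W_3)$ span $\mathfrak{so}(d)$. The product of these conjugates contains a neighbourhood of the identity, and a fixed power of that neighbourhood is $SO(d)$. One reflection accounts for the other component. Thus $\|gf-f\|=O(\epsilon(f))$ uniformly for $g\in O(d)$. Averaging over $g$ gives $\|f\|=O(\epsilon(f))$ when $f$ has mean zero.

Let $g_k$ be the random walk from the identity that stays put with probability $1/2$, and otherwise applies a uniformly chosen reflection of $\mathcal M$. Its averaging operator $M$ is self-adjoint and nonnegative, and
$$\langle f-Mf,f\rangle=\frac1{4|\mathcal M|}\sum_s\|sf-f\|^2.$$
So on functions of mean zero, $M$ has norm at most some $\vartheta\in(0,1)$.

Let $h$ be independent of the walk and uniform in the ball of radius $\eta\le1$ about the identity. That ball has normalised Haar measure $\Omega(\eta^{d^2})$. By the Cauchy–Schwarz inequality, for every Borel set $Z\subset O(d)$,
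$$|\Pr(g_kh\in Z)-\operatorname{vol}(Z)|=O(\vartheta^k\eta^{-d^2/2}).\tag{3}$$

*Most words are safe.* Put $\eta=\vartheta^{k/d^2}$. Let $Z$ be the set of $g$ for which $gp$ is within $2\sqrt r+\eta$ of a mirror of $\mathcal M$. It has measure $O(\sqrt r+\eta)$, so (3) gives
$$\Pr(g_kp\text{ is within }2\sqrt r\text{ of a mirror})\le C\sqrt r+C\vartheta^{k/d^2}.$$
Fix $k_0$ with $\sum_{k\ge k_0}C\vartheta^{k/d^2}<1/8$. For $k<k_0$ the point $g_kp$ takes only finitely many values. For small $r$, none of them is at an angle in $(0,2\sqrt r]$ from a mirror.

Let $\ell=\lceil C'\log(1/r)\rceil$. For any fixed $C'$ and small $r$ we have $C\ell\sqrt r<1/8$. So the first $\ell$ steps, with pauses deleted, form an $r$-safe word with probability at least $3/4$.

*Meeting in the middle.* Now let $Z$ be the set of elements within $r^2/2$ of an $r$-safe word of length at most $\ell$, and put $\eta=r^2/2$. Then $\Pr(g_\ell h\in Z)\ge3/4$. If $C'$ is large, (3) gives $\operatorname{vol}(Z)>1/2$.

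For every $g$, the sets $Zg$ and $Z$ therefore meet. So $g=z_1^{-1}z_2$ with $z_1,z_2\in Z$. Replace $z_1$ and $z_2$ by nearby safe words $\alpha$ and $\beta$. ∎

*Proof of Lemma 8.* By Lemma 7 for $\mathcal M_0$, some word of length $O(\log(1/r))$ is within $r^2$ of $g$. Split it into blocks of at most $b$ letters. Each block is a rational orthogonal matrix with common denominator $5^b$.

*Each block is a product of at most $d$ reflections in $O(b)$-bit mirrors.* Suppose an orthogonal matrix $h$ has common denominator $n$ and fixes $e_1,\dots,e_{i-1}$, but not $e_i$. Then $u=n(he_i-e_i)$ is an integer vector of length at most $2n$. The matrix $s_uh$ fixes $e_1,\dots,e_i$ and has a common denominator at most $4n^3$. After at most $d$ such steps we reach the identity.

*Near any $y\in S$, each such reflection $s_u$ is realised by at most three $O(b)$-bit folds.* Put $\eta=1/(4\sqrt d)$, and write $\hat u=u/\|u\|$. If $|\langle y,\hat u\rangle|\ge\eta$, one fold equals $s_u$ on $B(y,\eta)$.

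Otherwise extend $u$, by the Gram–Schmidt process, to an orthogonal basis of integer vectors with $O(b)$ bits. Some basis vector $v\ne u$ has $|\langle y,\hat v\rangle|\ge4\eta$. Multiply the shorter of $u$ and $v$ by a power of $2$ so that their lengths are within a factor $2$, and put
$$v'=u+v,\qquad v''=\|v\|^2u-\|u\|^2v.$$
These vectors are orthogonal and span the same plane as $u$ and $v$. Hence $s_{v''}s_{v'}=s_us_v$, that is,
$$s_u=s_{v''}s_{v'}s_v.$$

Each of $\hat v'$ and $\hat v''$ has the form $\mu\hat u+\nu\hat v$ with $|\mu|\le2|\nu|$, and so $|\nu|\ge1/\sqrt5$. Its inner product with $s_vy$ has modulus at least $4\eta|\nu|-2\eta|\nu|>\eta/2$. Applying $s_{v'}$ does not change the component along $v''$. So each of the three mirrors is at angle at least $\eta/2$ from the current image of $y$. Steering $y$ along them gives $s_u$ on $B(y,\eta/2)$.

Finally, choose $r_0\le\eta/2$ small enough for Lemma 7 to apply, and use this construction with $y$ running through the successive images of $x$. ∎
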